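# Counting resignations between stable matchings in a labor market

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-to-one labor markets with strict preferences and at most $n$ agents on each side. Workers resign one at a time, and each resignation starts a vacancy chain that restores stability. How many resignations are needed to reach a given stable matching that the workers prefer? We show that the minimum is computable in polynomial time and never exceeds $\frac n2\log_2 n$, a bound that is attained whenever $n$ is a power of two. We then require each chain to have at most $\tau$ steps, in markets whose cycles in preferences have at most $r\le\tau$ pairs. If all acceptable pairs are stable, the worst-case number of resignations is $\Theta(n\log n+\min\{n^2\sqrt{r/\tau},\,n^3/\tau\})$. Without that assumption it is $\Theta(n\log n+\min\{n^2,\,n^3/\tau\})$, even for $r=2$.

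*JEL classification:* C78, D47.

*Keywords:* stable matchings, vacancy chains, resignations, cycles in preferences.

## 1 Introduction

Following Blum et al. (1997) and Cantala (2004), vacancy chains have mostly been studied as a market's response to retirements or new positions. Bonifacio et al. (2024) consider a worker who resigns in order to be hired by a better firm. They express her waiting time, the length of the chain, through the cycles in preferences that separate the initial and final stable matchings. When all acceptable pairs are stable, it equals

$$1+\sum_\sigma(|\sigma|-1).\tag{1}$$

In this paper we ask how far this count extends. Formula (1) concerns two matchings that are one resignation apart. Suppose instead that the workers aim at an arbitrary stable matching that they prefer, such as the worker-optimal one, and resign one after another to get there. Under the same assumption, their total waiting time is $\sum_\sigma(|\sigma|-1)$ plus the number of resignations. The cycles are fixed by the two matchings, but the number of resignations depends on who resigns and when. It is also the number of unemployment spells that the transition causes.

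We obtain three results for one-to-one markets with strict preferences and at most $n$ agents on each side. First, the least number of resignations is the cost of a minimum arborescence, so it can be computed in polynomial time. Second, this number is at most $\frac n2\log_2 n$, although there can be $n(n-1)/2$ cycles to eliminate. The bound is attained for every power of two, by markets in which all pairs are stable. Thus $\frac n2\log_2n-1$ is the sharp correction that (1) needs to cover the fastest transition to an arbitrary target.

Third, we determine, up to absolute constants, the worst-case cost of limited patience. Suppose that no worker will wait more than $\tau$ steps and that no cycle has more than $\tau$ pairs. Since (1) is of order at most $n^2$, one might expect $O(n\log n+n^2/\tau)$ resignations to suffice. This is false. If $\tau=n$ and every cycle has two pairs, the worst case is of order $n^{3/2}$ when all acceptable pairs are stable, and of order $n^2$ in general. So the assumption behind (1) changes the exponent.

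A resignation is the *breakmarriage* operation of McVitie and Wilson (1971), who showed that successive applications generate all stable matchings. Gusfield (1987) uses it to find the cycles, or *rotations*, of Irving and Leather (1986), and Rudov (2024) uses sequences of these operations to study the fragility of stable matchings. The cycle structure gives a bound of $n(n-1)/2$ operations, one per cycle. We know of no earlier study of the minimum number, with or without a limit on waiting times. Eirinakis et al. (2014) study a different distance between stable matchings, measured along the edges of their polytope.

Our upper bounds use the fact that an agent never returns to a former partner, so that a long sequence of cycles involves many agents. Karlin et al. (2018) use this fact to bound the number of stable matchings. The markets attaining $\frac n2\log_2n$ are those of Irving and Leather (1986), and our other lower bounds modify them.

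Section 2 presents the model. Section 3 characterizes the shortest sequences of resignations, Section 4 contains the sharp bounds, and Section 5 concludes. The proofs are in Appendix A.

## 2 Model and preliminaries

A **market** consists of a set of firms and a set of workers, each of size at most $n$, where $n\ge2$. Each agent $i$ has a strict preference $P_i$ over the other side and being unmatched, with weak version $R_i$. A pair is **acceptable** if each member prefers the other to being unmatched. A matching is **stable** if all its pairs are acceptable and no worker and firm prefer each other to their partners. A pair is **stable** if it belongs to some stable matching.

We write $\lambda\le\lambda'$ if every worker weakly prefers $\lambda'$ to $\lambda$. The least and greatest stable matchings are the firm-optimal $\mu_F$ and the worker-optimal $\mu_W$. The same agents are matched in all stable matchings.

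### 2.1 Cycles in preferences

Let $\lambda$ be stable and let $\lambda(f)\ne\mu_W(f)$. Denote by $s_\lambda(f)$ the worker whom $f$ likes best among those who prefer $f$ to their job under $\lambda$.

**Remark 1** Let $\lambda\le\lambda'$ be stable, with $\lambda(f)\ne\lambda'(f)$. The worker $\lambda'(f)$ prefers $f$ to her job under $\lambda$. Hence $y=s_\lambda(f)$ exists and $y\,R_f\,\lambda'(f)$. Stability of $\lambda'$ then gives $\lambda'(y)\,R_y\,f\,P_y\,\lambda(y)$. In particular, $(y,f)$ is acceptable, $y$ is matched, and $\lambda(y)\ne\lambda'(y)$.

**Definition 1** Let $x_1,\dots,x_p$ be distinct workers with $\lambda(x_i)\ne\mu_W(x_i)$ and $x_{i+1}=s_\lambda(\lambda(x_i))$, with indices modulo $p$. The set $\sigma$ of pairs $(x_{i+1},\lambda(x_i))$ is a **cycle for $\lambda$**. **Eliminating** $\sigma$ means forming these pairs, which gives a stable matching $\lambda_\sigma$.

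Every cycle has at least two pairs. For a set $Y$ of cycles, its **weight** is $\omega(Y)=\sum_{\sigma\in Y}|\sigma|$. The following facts are due to Irving and Leather (1986); see also Gusfield and Irving (1989, Chapters 2 and 3).

**Proposition 1** *There are a partial order $\preceq$ on the set of all cycles, computable in polynomial time, and a bijection $\lambda\mapsto I(\lambda)$ from the stable matchings onto the downward closed sets of cycles, such that:*

1. *$\lambda\le\lambda'$ if and only if $I(\lambda)\subseteq I(\lambda')$.*
2. *The cycles for $\lambda$ are the minimal cycles outside $I(\lambda)$, and $I(\lambda_\sigma)=I(\lambda)\cup\{\sigma\}$.*
3. *The cycles involving a given agent are totally ordered. They take the agent through all stable partners without repetition, from worst to best for a worker and from best to worst for a firm. The agent's partner under $\lambda$ is assigned by the last of them in $I(\lambda)$, or by $\mu_F$ if there is none.*

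An agent's **next cycle** at $\lambda$ is the first cycle outside $I(\lambda)$ that involves the agent. Two partners have the same next cycle, namely the one that separates them. The total weight of all cycles is at most $n(n-1)$, since each worker is in at most $n-1$ of them.

### 2.2 Resignations

Let $\mu$ be stable. A worker $w^0$ with $\mu(w^0)\ne\mu_W(w^0)$ may **resign**, leaving her firm vacant. At each step, the vacant firm hires its favorite among the workers who prefer it to their present job, where $w^0$ compares it with the job she left. The hired worker's previous firm becomes vacant. The chain stops when $w^0$ is hired, and her **waiting time** $L$ is the number of steps.

This is the algorithm of Bonifacio et al. (2024). They run it on reduced preference lists, which produces the same hires (see the proof of Lemma 1). We call the next cycle of $w^0$ the **top** of the resignation.

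**Lemma 1** *A resignation at $\mu$ with top $\rho$ ends at the stable matching obtained by eliminating $D=\{\sigma\notin I(\mu):\sigma\preceq\rho\}$. Its waiting time is*

$$L=|\rho|+\sum_{\sigma\in D\setminus\{\rho\}}(|\sigma|+\varepsilon_\sigma)$$

*for some signs $\varepsilon_\sigma\in\{-1,1\}$. If all acceptable pairs are stable, every sign is $-1$.*

The first assertion is a known property of breakmarriage. The last is Theorem 3 of Bonifacio et al. (2024), whose Appendix B also gives (1) as a general lower bound. We include a proof because we need an upper bound as well. The lemma implies

$$|D|<L\le\tfrac32\,\omega(D).\tag{2}$$

The next lemma is implicit in the description of $\preceq$ by Gusfield (1987).

**Lemma 2** *Suppose that all acceptable pairs are stable. If $\sigma\prec\rho$ and no cycle lies strictly between them, then $\sigma$ and $\rho$ share a worker.*

## 3 Shortest plans

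Let $\mu\le\mu'$ be distinct stable matchings, and let $X=I(\mu')\setminus I(\mu)$.

**Definition 2** A **plan** from $\mu$ to $\mu'$ is a sequence of resignations that starts at $\mu$ and ends at $\mu'$, each taking place after the previous chain has stopped. The least number of resignations in a plan is $K(\mu,\mu')$.

Consider the directed graph $G$ whose vertices are the cycles in $X$ and a root $o$, with the following arcs:

- $o\to\rho$ if $\rho$ is the first cycle in $X$ of some worker;
- $\sigma\to\rho$, for $\sigma\ne\rho$, if some worker's cycle in $X$ immediately before $\rho$ is $\preceq\sigma$.

Let $M$ be the set of maximal cycles of $X$. An **arborescence** is a spanning tree with all arcs directed away from $o$.

**Theorem 1** *In every market, $K(\mu,\mu')$ is the least cost of an arborescence on $\{o\}\cup M$, where the cost of an arc is the distance from its tail to its head in $G$. A shortest plan can be found in polynomial time.*

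The sets of cycles eliminated by the resignations of a plan partition $X$. Adding up the waiting times in Lemma 1 therefore extends formula (1).

**Corollary 1** *If all acceptable pairs are stable, the least total waiting time of a plan from $\mu$ to $\mu'$ is $K(\mu,\mu')+\sum_{\sigma\in X}(|\sigma|-1)$.*

**Example 1** Consider the running example of Bonifacio et al. (2024):

$$\begin{array}{ll}
P_{f_1}:w_1,w_2,w_3,w_4\qquad&P_{w_1}:f_4,f_3,f_2,f_1\\
P_{f_2}:w_2,w_1,w_4,w_3&P_{w_2}:f_3,f_4,f_1,f_2\\
P_{f_3}:w_3,w_4,w_1,w_2&P_{w_3}:f_2,f_1,f_4,f_3\\
P_{f_4}:w_4,w_3,w_2,w_1&P_{w_4}:f_1,f_2,f_3,f_4
\end{array}$$

There are six cycles, arranged in three levels. At the first and third levels, their sets of workers are $\{w_1,w_2\}$ and $\{w_3,w_4\}$. At the second, they are $\{w_1,w_4\}$ and $\{w_2,w_3\}$. Each cycle precedes both cycles of the following level.

For $\mu=\mu_F$ and $\mu'=\mu_W$, the two maximal cycles are at distance 3 from $o$ and at distance 1 from each other. Hence $K=4$. In one shortest plan, $w_1$ resigns three times and then $w_3$ resigns once. The waiting times are $2,3,3,2$, with total $4+6$. ◊

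## 4 Counting resignations

We first allow waiting times of any length, and then impose a limit on them.

### 4.1 Unlimited patience

**Theorem 2**

1. *In every market, $K(\mu,\mu')\le\frac N2\log_2N$, where $N$ is the number of workers whose jobs differ under $\mu$ and $\mu'$.*
2. *If $n$ is a power of two, there is a market with $n$ agents on each side and $K(\mu_F,\mu_W)=\frac n2\log_2n$.*
3. *For every $n\ge2$, there is a market with $n$ agents on each side and $K(\mu_F,\mu_W)\ge\frac n2\log_2n-n$.*

*In the markets of parts 2 and 3, all acceptable pairs are stable and every cycle has two pairs.*

Example 1 is the market of part 2 for $n=4$. By Corollary 1, when all acceptable pairs are stable, the least total waiting time exceeds (1) by at most $\frac n2\log_2n-1$. This bound is attained for every power of two.

### 4.2 Limited patience

A **$\tau$-plan** is a plan in which every resignation has waiting time at most $\tau$. By Lemma 1, a $\tau$-plan from $\mu$ to $\mu'$ exists if and only if every cycle in $X$ has at most $\tau$ pairs. In that case the cycles can be eliminated one at a time. Let $K_\tau(\mu,\mu')$ be the least number of resignations in a $\tau$-plan.

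For integers $2\le r\le\tau$, let $\mathcal K(n,r,\tau)$ be the largest value of $K_\tau(\mu,\mu')$ over markets with at most $n$ agents on each side and no cycle with more than $r$ pairs. Let $\mathcal K^{\rm st}(n,r,\tau)$ be the same maximum over those markets in which, in addition, all acceptable pairs are stable.

**Theorem 3** *For all $n\ge2$ and $2\le r\le\tau$, with absolute implied constants,*

$$\mathcal K^{\rm st}(n,r,\tau)=\Theta\!\left(n\log n+\min\left\{n^2\sqrt{\frac r\tau},\ \frac{n^3}{\tau}\right\}\right),$$

$$\mathcal K(n,r,\tau)=\Theta\!\left(n\log n+\min\left\{n^2,\ \frac{n^3}{\tau}\right\}\right).$$

The table shows three consequences. Its last column gives the order of the least patience for which $O(n\log n)$ resignations always suffice.

| Markets | Worst case for $\tau=n$ | Patience needed |
|---|---|---|
| All acceptable pairs stable, $r=2$ | $n^{3/2}$ | $n^2/\log^2n$ |
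| All acceptable pairs stable, $r=n$ | $n^2$ | $n^2/\log n$ |
| No assumption on pairs, $r=2$ | $n^2$ | $n^2/\log n$ |

The lower bounds come from cycles that succeed many independent blocks of cycles. Eliminating such a cycle too early takes too long, so most of the blocks must first be advanced by their own workers. When all acceptable pairs are stable, a cycle with $r$ pairs can link at most $r$ blocks directly. With unstable pairs, a cycle with two pairs can link blocks across the whole market.

**Example 1 (continued)** By (2), a resignation with waiting time 2 eliminates just one cycle. Thus $K_2(\mu_F,\mu_W)=6$, whereas $K_3(\mu_F,\mu_W)=4$. ◊

## 5 Final remarks

For a single resignation, unstable pairs change the waiting time by at most a constant factor (Lemma 1). They do not affect the sharp bound of Theorem 2 either. Their effect is much larger when workers have limited patience and cycles are small: Theorem 3 shows that they can then raise the worst-case number of resignations by a factor of order $\sqrt n$.

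Our plans are coordinated, and we do not model the incentives to follow them. The lower bounds hold for every order of resignations, so they also apply to workers who choose when to resign on their own.

Three questions remain open. When $n$ is not a power of two, Theorem 2 determines the worst case only to within $n$. We do not know whether $K_\tau$ can be computed in polynomial time. Finally, all our results are for one-to-one markets, and we have not determined their many-to-one counterparts.

## References

Blum, Y., A. Roth, and U. Rothblum (1997): "Vacancy chains and equilibration in senior-level labor markets," *Journal of Economic Theory*, 76, 362–411.

Bonifacio, A. G., N. Guiñazú, N. Juarez, P. Neme, and J. Oviedo (2024): "Counting steps for re-stabilization in a labor matching market," arXiv:2405.07084.

Cantala, D. (2004): "Restabilizing matching markets at senior level," *Games and Economic Behavior*, 48, 1–17.

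Edmonds, J. (1967): "Optimum branchings," *Journal of Research of the National Bureau of Standards*, 71B, 233–240.

Eirinakis, P., D. Magos, and I. Mourtos (2014): "From one stable marriage to the next: How long is the way?" *SIAM Journal on Discrete Mathematics*, 28, 1971–1979.

Fulkerson, D. R. (1974): "Packing rooted directed cuts in a weighted directed graph," *Mathematical Programming*, 6, 1–13.

Gusfield, D. (1987): "Three fast algorithms for four problems in stable marriage," *SIAM Journal on Computing*, 16, 111–128.

Gusfield, D. and R. Irving (1989): *The Stable Marriage Problem: Structure and Algorithms*, MIT Press.

Irving, R. and P. Leather (1986): "The complexity of counting stable marriages," *SIAM Journal on Computing*, 15, 655–667.

Karlin, A., S. Oveis Gharan, and R. Weber (2018): "A simply exponential upper bound on the maximum number of stable matchings," *Proceedings of STOC 2018*; arXiv:1711.01032.

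McVitie, D. and L. Wilson (1971): "The stable marriage problem," *Communications of the ACM*, 14, 486–490.

Rudov, K. (2024): "Fragile stable matchings," arXiv:2403.12183.

Schrijver, A. (2003): *Combinatorial Optimization: Polyhedra and Efficiency*, Springer.

## A Proofs

### A.1 A single resignation

*Proof of Lemma 1.* We use the path-following technique of Gusfield (1987). Let $\lambda^*$ be the stable matching with $I(\lambda^*)=I(\mu)\cup D$. Alongside the vacancy chain we maintain a stable matching $\lambda$ and a list of distinct workers $x_0=w^0,x_1,\dots,x_p$ such that:

- $\mu\le\lambda\le\lambda^*$ and $\lambda(w^0)=\mu(w^0)$;
- for $1\le i\le p$, we have $x_i=s_\lambda(\lambda(x_{i-1}))$, and $x_i$ currently works at $\lambda(x_{i-1})$;
- workers outside the list have their jobs under $\lambda$, and $f=\lambda(x_p)$ is vacant.

Initially $\lambda=\mu$ and $p=0$. Applying Remark 1 along the list shows that $\lambda(x_i)\ne\lambda^*(x_i)$ for every $i$. Hence any cycle for $\lambda$ formed by listed workers belongs to $D$.

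Let $x=s_\lambda(f)$. Every worker willing to join $f$ prefers it to her job under $\lambda$. So if $x$ is willing, she is the one hired. There are three cases.

**Case 1: $x$ is not on the list.** She is hired, and we append her to the list.

**Case 2: $x=x_j$ with $j\ge1$.** Then $x_j,\dots,x_p$ form a cycle $\sigma$ for $\lambda$, and $x$ currently works at $g=\lambda(x_{j-1})\ne f$. We replace $\lambda$ by $\lambda_\sigma$.

- If $f\,P_x\,g$, she is hired and $g$ becomes vacant. We keep $x_0,\dots,x_{j-1}$.
- If $g\,P_x\,f$, no step is taken. We keep $x_0,\dots,x_j$, noting that $\lambda_\sigma(x_j)=f$.

In both subcases, each retained $x_i$ with $i\ge1$ still prefers her present firm to her job under the new $\lambda$. The set of workers who prefer that firm to their job under $\lambda$ has not grown. Thus the invariants are preserved.

**Case 3: $x=w^0$.** She is hired and the chain stops. The whole list forms a cycle for $\lambda$, which is her next cycle $\rho$. The outcome $\lambda_\rho$ satisfies $\mu\le\lambda_\rho\le\lambda^*$ and $\rho\in I(\lambda_\rho)$, so it equals $\lambda^*$.

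Case 1 lengthens the list and Case 2 eliminates a cycle, so Case 3 is eventually reached. Consider the number of steps taken minus $p$. It is unchanged in Case 1. It increases by $|\sigma|+1$ in the first subcase of Case 2 and by $|\sigma|-1$ in the second. Since $|\rho|=p+1$ in Case 3, the formula follows.

In the first subcase, $g$ lies strictly between the consecutive stable partners $\lambda(x)$ and $\lambda_\sigma(x)$ of $x$. Thus $(x,g)$ is acceptable but not stable, which proves the last assertion.

Finally, Remark 1 and the stability of $\mu$ show that each member of a newly formed pair ranks the other between its partners under $\mu$ and $\mu_W$. Every such pair therefore survives the reduction of preferences used by Bonifacio et al. (2024), and the two versions of the algorithm agree. □

*Proof of Lemma 2.* The set $\{\pi:\pi\preceq\rho\}\setminus\{\sigma,\rho\}$ is downward closed, so it is $I(\lambda)$ for some $\lambda$. Then $\sigma$ is a cycle for $\lambda$, while $\rho$ is a cycle for $\lambda_\sigma$ but not for $\lambda$.

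Suppose that they share no worker. The workers of $\rho$ then have the same jobs under $\lambda$ and $\lambda_\sigma$. So for some firm $f$ of $\rho$, the workers $x=s_\lambda(f)$ and $y=s_{\lambda_\sigma}(f)$ differ.

Since $y$ prefers $f$ to $\lambda(y)$, we have $x\,P_f\,y$. Hence $x$ does not prefer $f$ to $\lambda_\sigma(x)$. Also $\lambda_\sigma(f)=\lambda(f)\ne x$. It follows that $\lambda_\sigma(x)\,P_x\,f\,P_x\,\lambda(x)$. By Proposition 1, the acceptable pair $(x,f)$ is not stable, a contradiction. □

### A.2 Shortest plans and upper bounds

*Proof of Theorem 1.* Suppose that $\sigma\to\rho$ in $G$, and that $\sigma$ is either $o$ or an eliminated cycle. Then $\rho$ is either already eliminated or the next cycle of some worker. So at most one resignation, with top $\rho$, eliminates it.

Given an arborescence on $\{o\}\cup M$, follow the shortest paths representing its arcs, treating parents before children. This eliminates $M$, and hence exactly $X$. The number of resignations is at most the cost of the arborescence.

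Conversely, take a plan with $k$ resignations. Its tops are distinct, lie in $X$, and include $M$. Each top receives an arc of $G$ from $o$ or from an earlier top. Choosing one such arc for each top gives a tree $T$ with $k$ arcs, directed away from $o$.

Suppose that a cycle $\sigma\notin M$ has at least two children in $T$. Choose $\rho\in M$ with $\sigma\preceq\rho$. By the definition of $G$, every out-neighbor of $\sigma$ other than $\rho$ is an out-neighbor of $\rho$. Reattach to $\rho$ each child of $\sigma$ whose subtree does not contain $\rho$. The result is again a tree with $k$ arcs, in which $\sigma$ has at most one child. Only a member of $M$ has gained children. Repeating this, we may assume that every cycle outside $M$ has at most one child.

For each $\rho\in M$, take the path in $T$ to $\rho$ from its nearest proper ancestor in $\{o\}\cup M$. These paths share no arcs, because their interior vertices have only one child. They define an arborescence on $\{o\}\cup M$ of cost at most $k$.

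Distances and minimum arborescences are computable in polynomial time (Edmonds, 1967). □

We use the following duality theorem (Edmonds, 1967; Fulkerson, 1974; see Schrijver, 2003, Chapter 52). A family of sets is *laminar* if any two of its members are nested or disjoint.

**Proposition 2** *Consider a directed graph on $\{o\}\cup V$ with nonnegative arc costs $c$, in which every vertex is reachable from $o$. There are numbers $y_S\ge0$, indexed by the nonempty sets $S\subseteq V$ and with laminar support, such that $\sum_Sy_S$ is the least cost of an arborescence and, for every arc $(v,w)$,*

$$\sum_{S:\ w\in S,\ v\notin S}y_S\le c(v,w).$$

*Proof of Theorem 2, part 1.* Let $V$ be the set of the $N$ workers involved in $X$, and let $z_w$ be the last cycle of $w$ in $X$. Let $c(o,w)$ be the number of cycles of $w$ in $X$. For distinct $v,w\in V$, let $c(v,w)$ be the number of those cycles that are not $\preceq z_v$.

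Once $z_v$ has been eliminated, $w$ can eliminate $z_w$ by resigning at most $c(v,w)$ times. Thus $K(\mu,\mu')$ is at most the least cost of an arborescence on $\{o\}\cup V$. Let $y$ be given by Proposition 2.

**Step 1.** We show that, for $w\in S\subseteq V$,

$$h(S,w):=\sum_{S':\ w\in S'\subseteq S}y_{S'}\le|S|-1.\tag{3}$$

It suffices to find $v\notin S$, possibly $v=o$, with $c(v,w)\le|S|-1$. If $w$ has fewer than $|S|$ cycles in $X$, take $v=o$.

Otherwise, let $\sigma$ be the earliest of her last $|S|$ cycles in $X$. Consider the firm she leaves in $\sigma$ and the firms that hire her in these $|S|$ cycles. These are $|S|+1$ distinct firms. For each such firm $f$, its last cycle in $X$ is $\succeq\sigma$ and involves the worker $\mu'(f)$. Hence there are $|S|+1$ workers $v\in V$ with $z_v\succeq\sigma$. One of them is outside $S$, and for her $c(v,w)\le|S|-1$.

**Step 2.** Extend the support of $y$ to a maximal laminar family of nonempty subsets of $V$. This family contains $V$ and all singletons, and each of its non-singleton members is the disjoint union of two members.

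Put $Y(S)=\sum_{S'\subseteq S}y_{S'}$ and $\varphi(t)=\frac t2\log_2t$. We prove by induction that each member $S$ contains a worker $w$ with

$$Y(S)-h(S,w)\le\varphi(|S|)-|S|+1.\tag{4}$$

Together, (3) and (4) give $Y(S)\le\varphi(|S|)$.

For a singleton, both sides of (4) vanish. Let $S$ be the disjoint union of members $A$ and $B$, of sizes $a\le b$. Choose $w\in B$ satisfying (4) for $B$. Then

$$Y(S)-h(S,w)=Y(A)+Y(B)-h(B,w)\le\varphi(a)+\varphi(b)-b+1.$$

The binary entropy function satisfies $H_2(p)\ge2p$ on $[0,\frac12]$, by concavity. Therefore

$$\varphi(a+b)-\varphi(a)-\varphi(b)=\frac{a+b}2\,H_2\!\left(\frac a{a+b}\right)\ge a,$$

and (4) follows. Taking $S=V$ gives $K(\mu,\mu')\le Y(V)\le\varphi(N)$. □

*Proof of the upper bounds in Theorem 3.* We may assume $r\le n$. Eliminating the cycles one at a time gives $K_\tau\le n^2/2$. We show that

$$K_\tau\le\tfrac n2\log_2n+8n^3/\tau\tag{5}$$

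in every market, and that

$$K_\tau\le\tfrac n2\log_2n+3n^2\sqrt{r/\tau}\tag{6}$$

if all acceptable pairs are stable. If $\tau<4r$, both follow from $K_\tau\le n^2/2$. So assume $\tau\ge4r$.

We construct the plan in phases. Call a cycle of $X$ *remaining* if it has not yet been eliminated. For a remaining cycle $\sigma$, let $D(\sigma)$ be the set of remaining cycles that are $\preceq\sigma$. Call $\sigma$ *light* if $\omega(D(\sigma))\le\tau/2$. A light cycle stays light until it is eliminated. By (2), a resignation with a light top has waiting time at most $\tau$.

If all remaining cycles are light, finish with the plan of Theorem 2, which uses at most $\frac n2\log_2n$ resignations. Otherwise, let $\rho$ be a minimal remaining cycle that is not light, and put $Z=D(\rho)\setminus\{\rho\}$. All cycles in $Z$ are light, and

$$\omega(Z)>\tau/2-r\ge\tau/4.$$

The total weight is less than $n^2$. So it suffices to construct a phase, with tops in $Z$, that eliminates average weight per resignation at least $\tau/(8n)$ for (5), or at least $\sqrt{\tau/(8r)}$ for (6).

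**A phase for (5).** For each worker $w$ involved in $Z$, let $d_w$ be her number of cycles in $Z$, and let $z_w$ be the last of them. By resigning $d_w$ times she eliminates $D(z_w)$.

Let $c_f$ be the number of cycles of firm $f$ in $Z$. If the $i$th of these contains $(w,f)$, then $D(z_w)$ contains at least $i$ cycles of $f$. The weight of a set of cycles is the sum over firms of their numbers of cycles in it, and no pair belongs to two cycles. Hence

$$\sum_w\omega(D(z_w))\ge\sum_f\frac{c_f(c_f+1)}2\ge\frac{\omega(Z)^2}{2n}.$$

Since $\sum_wd_w=\omega(Z)$, some worker satisfies

$$\frac{\omega(D(z_w))}{d_w}\ge\frac{\omega(Z)}{2n}>\frac\tau{8n}.$$

Her $d_w$ resignations form the phase.

**A phase for (6).** No cycle lies strictly between a maximal element of $Z$ and $\rho$. By Lemma 2, each maximal element therefore shares a worker with $\rho$. Distinct maximal elements are incomparable, so they share no worker with each other. There are thus at most $r$ of them, and one of them, $\sigma$, satisfies $\omega(D(\sigma))>\tau/(4r)$.

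Define the *depth* of a remaining cycle as the least length of a sequence ending at it, such that the first term is some worker's next cycle and any two successive terms are consecutive cycles of some worker. If $\sigma$ has depth $q$, the terms of such a sequence are the tops of $q$ resignations that eliminate $D(\sigma)$. These resignations form the phase.

The $i$th remaining cycle of a worker has depth at most $i$. The same holds for a firm, since partners have the same next cycle.

Take a worker $w$ of $\sigma$. She has at least $q$ cycles in $D(\sigma)$. List the last $q$ backwards as $\sigma=\sigma_0,\sigma_1,\dots,\sigma_{q-1}$. Then $\sigma_i$ has depth at least $q-i$, so the firm that hires $w$ in $\sigma_i$ has at least $q-i$ cycles in $D(\sigma)$. These firms are distinct, and therefore $\omega(D(\sigma))\ge q(q+1)/2$. Consequently,

$$\frac{\omega(D(\sigma))}q\ge\sqrt{\frac{\omega(D(\sigma))}2}>\sqrt{\frac\tau{8r}}.\qquad\square$$

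### A.3 Lower bounds

Let $a\ge2$ and $b=2^s$ be powers of two, and let

$$\Gamma=\mathbb Z_2^{\,u}\times\mathbb Z_a\times\mathbb Z_2^{\,s},\qquad m=|\Gamma|=2^uab.$$

List the elements of $\Gamma$ in lexicographic order as $g_0,\dots,g_{m-1}$. Thus $g_t$ consists of the mixed-radix digits of $t$. Put $\delta_t=g_t-g_{t-1}$.

The **group market** has one worker and one firm for each element of $\Gamma$. Its preference lists, from best to worst, are

$$P_w:\ w+g_{m-1},\dots,w+g_0,\qquad P_f:\ f-g_0,\dots,f-g_{m-1}.$$

Define $\mu_t(w)=w+g_t$. A pair of $\mu_{t'}$ is preferred to $\mu_t$ by its worker only if $t'>t$, and by its firm only if $t'<t$. So each $\mu_t$ is stable, every pair is stable, $\mu_0=\mu_F$, and $\mu_{m-1}=\mu_W$.

We have $s_{\mu_{t-1}}(f)=f-g_t$. The worker sets of the cycles for $\mu_{t-1}$ are therefore the cosets of $\langle\delta_t\rangle$. We say that these cycles have **level** $t$. Eliminating all of them gives $\mu_t$, so the market has no other cycles. Each worker has one cycle at each level $1,\dots,m-1$, and $\sigma\prec\rho$ implies that $\sigma$ has the lower level.

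For $j\le s$, let $H_j$ be the subgroup supported on the last $j$ coordinates, and put $H=H_s$.

- If $b\nmid t$, then $\delta_t$ is an element of $H$ of order two. More precisely, if $2^{j-1}$ is the largest power of two dividing $t$, then $\delta_t\in H_j\setminus H_{j-1}$.
- If $b\mid t$, then the $\mathbb Z_a$-coordinate of $\delta_t$ is 1. So $\delta_t$ has order $a$, and $\langle\delta_t\rangle\cap H=\{0\}$.

When $a=2$ we obtain the **binary market** on $\mathbb Z_2^d$, which is the market of Irving and Leather (1986). All its cycles have two pairs. In this market we define $H_j$ for every $j\le d$, and the description of $\delta_t$ in the first item holds for every $t$.

**Lemma 3** *Let $U$ be the set of cycles whose levels lie in an interval $J$ and whose workers lie in a set $C$. Suppose that each worker of $C$ has a cycle in $U$ at every level in $J$. Consider a sequence of resignations starting at $\mu_F$, in which every resignation that eliminates a cycle of $U$ has its top in $U$. If a cycle of $U$ of level $t$ is eliminated, then for every $t'\in J$ with $t'\le t$, some top lies in $U$ and has level $t'$.*

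*Proof.* Consider the first resignation that eliminates a cycle of $U$ of level at least $t'$. Its top lies in $U$ and has some level $t''\ge t'$. If $t''>t'$, the resigning worker's cycle of level $t''-1$ lies in $U$ and was eliminated earlier. This contradicts the choice of the resignation. □

*Proof of Theorem 2, parts 2 and 3.* Take the binary market with $n=2^d$, and any plan from $\mu_F$ to $\mu_W$. Fix $1\le j\le d$ and a coset $C$ of $H_j$. Let $U$ consist of the cycles with workers in $C$ and level greater than $n-2^j$.

At all these levels $\delta_t\in H_j$, so $U$ is upward closed by Lemma 2. Hence Lemma 3 applies. It gives a top with workers in $C$ at each of the $2^{j-1}$ levels

$$n-2^j<t\le n-2^{j-1}.$$

There are $n/2^j$ cosets, and these ranges of levels are disjoint for different $j$. The plan therefore has at least

$$\sum_{j=1}^d\frac n{2^j}\,2^{j-1}=\frac{nd}2$$

resignations. Part 1 gives equality.

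For general $n$, write $n=n_1+n_2+\cdots$ as a sum of decreasing powers of two. Take disjoint binary markets of these sizes, with no acceptable pairs between them; a market of size one is a single acceptable pair. Each vacancy chain stays in one component. With $p_i=n_i/n$, we get

$$K(\mu_F,\mu_W)=\frac n2\Big(\log_2n-\sum_ip_i\log_2\frac1{p_i}\Big).$$

Gibbs' inequality with weights $2^{-i}$ bounds the last sum by $\sum_iip_i=\sum_i\sum_{j\ge i}p_j$. Each tail $\sum_{j\ge i}p_j$ is at most half the preceding one, so this is at most 2. □

From now on, let $b\ge4$. For $1\le\ell<m/b$ and a coset $C$ of $H$, the **block** $B(\ell,C)$ consists of the cycles with workers in $C$ and levels $(\ell-1)b+t$, where $1\le t\le b-1$. We call $t$ the **height** of such a cycle. A block has $b/2$ cycles at each height.

**Lemma 4** *Within a block, every cycle of height $b-1$ succeeds all cycles of height at most $b/2$.*

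*Proof.* Let $\rho$ have height $b-1$ and involve worker $w$. We show, for $j=1,\dots,s$, that all cycles of height $b-2^{j-1}$ with workers in $w+H_j$ are $\preceq\rho$. For $j=1$, the only such cycle is $\rho$.

Suppose that the claim holds for some $j<s$. Then the cycle of height $b-2^j$ of each worker in $w+H_j$ also precedes $\rho$. At that height the difference $\delta$ lies in $H_{j+1}\setminus H_j$. These cycles are thus all the cycles of that height with workers in $w+H_{j+1}$, which proves the claim for $j+1$.

For $j=s$ we obtain all cycles of height $b/2$. Every lower cycle in the block shares a worker with one of them, and so precedes it. □

**Lemma 5** *Consider $k$ distinct blocks, with $kb^2\ge16\tau$, and a nonempty set of cycles, called gates, such that:*

1. *each gate succeeds a cycle of height $b-1$ in each of these blocks;*
2. *any cycle that succeeds a cycle in one of these blocks either belongs to that block or is $\succeq$ some gate.*

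*Then every $\tau$-plan from $\mu_F$ to $\mu_W$ has at least $kb/8$ tops in these blocks.*

*Proof.* Consider the first resignation that eliminates a gate. Call a block *advanced* if one of its cycles of height at least $b/4$ was eliminated before this resignation.

By condition 1 and Lemma 4, this resignation eliminates all cycles of heights $b/4,\dots,b/2$ in every block that is not advanced. There are at least $b^2/8$ such cycles per block. By (2), fewer than $8\tau/b^2\le k/2$ blocks are not advanced.

By condition 2, every earlier resignation that eliminates a cycle in one of the blocks has its top in that block. Lemma 3 then gives at least $b/4$ tops in each advanced block. The total is at least $(k/2)(b/4)$. □

*Proof of the lower bounds in Theorem 3.* The largest binary market with at most $n$ agents on each side gives

$$\mathcal K\ge\mathcal K^{\rm st}=\Omega(n\log n).$$

It remains to obtain the second term in each formula. We may ignore parameter ranges in which that term is $O(n)$.

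**All acceptable pairs stable.** Let $m$ be the largest power of two not exceeding $n$. If $m^2<128\tau$, then $n^3/\tau=O(n)$. Otherwise, choose

- $a\ge2$, the largest power of two not exceeding $\min\{r,\,m^2/(64\tau)\}$;
- $b$, the least power of two that is at least $4\sqrt{\tau/a}$.

Since $a\le r\le\tau$, we have $b\ge4$. Moreover,

$$ab^2\ge16\tau,\qquad b<8\sqrt{\tau/a},\qquad ab<8\sqrt{a\tau}\le m.$$

So there is a group market with these parameters, and its cycles have at most $r$ pairs.

Fix $1\le\ell<m/b$ and a coset $Q$ of $H+\langle\delta_{\ell b}\rangle$. This coset is the union of $a$ cosets $C$ of $H$, which give $a$ blocks $B(\ell,C)$. Take as gates the cycles of level $\ell b$ with workers in $Q$.

Each gate has a worker in each of these cosets $C$, so condition 1 of Lemma 5 holds. By Lemma 2, any relation $\sigma\prec\rho$ is obtained by passing repeatedly from a cycle to the following cycle of one of its workers. Such a sequence can leave $B(\ell,C)$ only through a gate, so condition 2 holds.

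There are $(m/b-1)\,m/(ab)$ choices of $(\ell,Q)$, and their blocks are disjoint. Since $m\ge2b$, Lemma 5 gives

$$K_\tau(\mu_F,\mu_W)\ge\Big(\frac mb-1\Big)\frac m8\ge\frac{m^2}{16b}>\frac{m^2}{128}\sqrt{\frac a\tau}.$$

As $m>n/2$ and $a>\frac12\min\{r,\,m^2/(64\tau)\}$, this is $\Omega(\min\{n^2\sqrt{r/\tau},\,n^3/\tau\})$.

**General markets.** Let $m$ be the largest power of two not exceeding $2n/3$. Let $b$ be the least power of two that is at least $\max\{4,\,16\tau/m\}$. If $b>m/2$, then $m\le4$ or $\tau>m^2/64$, and in either case $\min\{n^2,n^3/\tau\}=O(n)$. So assume $b\le m/2$.

Start from the binary market of size $m$, whose agents and cycles we call *original*. For each $1\le\ell<m/b$, add workers $x_\ell,x'_\ell$ and firms $e_\ell,e'_\ell$ with the following lists:

$$\begin{array}{ll}
P_{e_\ell}:\ x_\ell,\ \text{all original workers},\ x'_\ell\qquad&P_{x_\ell}:\ e'_\ell,\ \text{all original firms},\ e_\ell\\
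P_{e'_\ell}:\ x'_\ell,\ x_\ell&P_{x'_\ell}:\ e_\ell,\ e'_\ell
\end{array}$$

The original agents appear in any order in these lists. Each original worker $w$ inserts $e_\ell$ between $\mu_{\ell b-1}(w)$ and $\mu_{\ell b-2}(w)$. Each original firm $f$ inserts $x_\ell$ between $\mu_{\ell b-1}(f)$ and $\mu_{\ell b}(f)$. There are at most $m+2m/b\le n$ agents on each side.

*The cycles.* The firm-optimal matching is $\mu_0$ together with the pairs $(x_\ell,e_\ell)$ and $(x'_\ell,e'_\ell)$, since it gives every firm its first choice. Similarly, the worker-optimal matching is $\mu_{m-1}$ together with the pairs of

$$\gamma_\ell=\{(x_\ell,e'_\ell),(x'_\ell,e_\ell)\}.$$

We make two observations.

(a) An original cycle of level $t$ is a cycle for any stable matching in which its workers have their $\mu_{t-1}$ jobs, provided that, if $t=\ell b$, worker $x_\ell$ is at $e'_\ell$. Indeed, the only worker who can lie between $\mu_{t-1}(f)$ and $\mu_t(f)$ in the list of $f$ is that $x_\ell$, and she has her first choice.

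(b) The set $\gamma_\ell$ is a cycle for any stable matching that contains $\mu_{\ell b-1}$, $(x_\ell,e_\ell)$ and $(x'_\ell,e'_\ell)$. Indeed, no original worker then prefers $e_\ell$ to her job.

We can therefore pass from $\mu_F$ to $\mu_W$ by eliminating levels $1,\dots,b-1$, then $\gamma_1$, then levels $b,\dots,2b-1$, then $\gamma_2$, and so on. Thus the cycles of the new market are the original ones and the $\gamma_\ell$, and all of them have two pairs.

This elimination order also shows that $\prec$ still respects the levels of original cycles. The proofs of Lemmas 3–5 use only this fact, inequality (2), and the ordering of each original worker's cycles. They therefore remain valid in the new market.

*The gates.* Once $\gamma_\ell$ is eliminated, $e_\ell$ has its last choice. Stability then requires every original worker to have a job better than $e_\ell$. So $\gamma_\ell$ succeeds all original cycles of level less than $\ell b$.

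As long as $\gamma_\ell$ is not eliminated, $x_\ell$ has her last choice. Stability then requires every original firm to have a worker better than $x_\ell$. So $\gamma_\ell$ precedes all original cycles of level at least $\ell b$, and hence also all $\gamma_{\ell'}$ with $\ell'>\ell$.

Fix $\ell$. Take all $k=m/b$ blocks $B(\ell,C)$, with $\gamma_\ell$ as the only gate. We have $kb^2=mb\ge16\tau$, and we have just verified condition 1 of Lemma 5.

For condition 2, fix $C$. Follow the elimination order above through level $(\ell-1)b$. Then, using (a), eliminate every block $B(\ell,C')$ with $C'\ne C$. The resulting downward closed set is disjoint from $B(\ell,C)$. It contains every cycle outside that block which is not $\succeq\gamma_\ell$. None of those cycles can therefore succeed a cycle of the block, which is condition 2.

Summing the bound of Lemma 5 over $\ell$, and using $b\le\max\{4,\,32\tau/m\}$, we obtain

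$$K_\tau(\mu_F,\mu_W)\ge\Big(\frac mb-1\Big)\frac m8\ge\frac{m^2}{16b}\ge\min\Big\{\frac{m^2}{64},\ \frac{m^3}{512\,\tau}\Big\}.$$

Since $m>n/3$, this is $\Omega(\min\{n^2,\,n^3/\tau\})$. □
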